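# Near-Ties Govern Diversity Collapse and Pass@K in Overconfident Reasoning Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the diversity that remains in a reasoning model as it becomes overconfident, and show that it follows a universal law. For traces of fixed length, the histogram of per-problem accuracy between its peaks at 0 and 1 becomes proportional to $1/(p(1-p))$, and Pass@K − Pass@1 becomes proportional to a harmonic number. For long traces, the prefix tree of $K$ samples converges to Aldous's *critical beta-splitting tree*, cut at a height $\lambda$, where $e^{-\lambda}$ is the probability that two samples coincide. In a recurrent model, this label-free number controls test-time scaling. The failure probability is $K^{-\lambda+o(1)}$ when no mistake is fatal, and is asymptotic to $\mu/(\lambda\log K)$ when fatal mistakes occur at rate $\mu$. These laws also separate two effects of weight ensembling. To first order, its diversity gain comes from shrinking the late checkpoint, and its accuracy gain comes from letting the early checkpoint break ties.

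## 1 Introduction

Sampling many reasoning traces helps only when they differ. Dang et al. (2025) document how finetuning erodes this resource: samples concentrate on one trace per problem, per-problem accuracy becomes bimodal, and Pass@K falls while Pass@1 rises. They link this to the growth of the weight norm. They repair it with WiSE-FT, which averages a late checkpoint with an early one.

The endpoint of the collapse is greedy decoding, where extra samples are worthless. All the benefit of repeated sampling therefore comes from the deviation from that endpoint. This leads to our central question:

> *What is the law of the diversity that remains just before collapse, and what does WiSE-FT do to it?*

An overconfident model is random only where its two best tokens nearly tie. At such a position, the logit difference $y$ is almost uniformly distributed over any bounded range. Under $p=1/(1+e^{-y})$, the uniform measure $dy$ becomes $dp/(p(1-p))$, whatever the model. We derive three consequences.

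- **A harmonic law (§4).** To first order, the bias and variance of per-problem accuracy determine the whole Pass@K curve. Temperature has no first-order effect on bias, whereas WiSE-FT can lower it.
- **A universal tree (§5).** When the trace length is comparable to the logit scale, the samples branch according to a one-parameter model from phylogenetics.
- **Explicit scaling laws (§6).** The same parameter sets the decay of the failure probability in $K$. Equal-weight WiSE-FT doubles this parameter, for any early checkpoint of negligible relative norm.

All proofs are in the appendices.

## 2 Related Works

**Diversity collapse and merging:** Cobbe et al. (2021) observed that Pass@K declines during finetuning. Dang et al. (2025) applied the interpolation of Wortsman et al. (2022) to this problem and proved a bias-variance upper bound on Pass@K. Near collapse, we replace that bound by an asymptotic equality. Xiong and Singh (2026) prove collapse for finetuning objectives that favor familiar tokens, and mitigate it by merging. Bigelow et al. (2024) and Yang and Holtzman (2025) measure how generations branch.

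**Scaling laws for repeated sampling:** Brown et al. (2024) reported approximately log-linear and power-law gains from sampling. Levi (2024, 2026) derives power laws from an assumed distribution of problem difficulty. Yang (2026) computes how sharpening per-problem success probabilities changes a given exponent. Schaeffer et al. (2025) show that a power law corresponds to a polynomial left tail of per-problem accuracy. They ask why such tails exist, and suggest benchmark design and selection bias. We derive a power law and its exponent from softmax sampling, without postulating a difficulty distribution.

**Random trees and low-temperature expansions:** The critical beta-splitting model is due to Aldous (1996). Its continuous-time form and fragmentation structure were developed by Aldous and Pittel (2023) and Aldous and Janson (2023, 2024). Ma (2026) studies its separation times and clade counts. We know of no earlier connection to language models, or earlier form of Theorem 6.2. The measure $dp/(p(1-p))$ is Haldane's (1932) prior. The idea that a flat density of nearly degenerate pairs controls low-temperature behavior comes from the theory of glasses (Anderson et al., 1972).

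## 3 Preliminaries and Setup

### 3.1 Pass@K, Bias, and Variance

A trace is a string of $L$ tokens from a vocabulary of fixed size $V\ge2$. A random problem $x$ assigns a logit vector to every proper prefix $u$, and a reward $r\in\{0,1\}$ to every trace. Tokens are sampled from the softmax of the logits. Let $\rho_x$ be the probability that one sample has reward 1. Then

$$\mathrm{Pass@}K=1-\mathbb E(1-\rho_x)^K,\qquad \mathrm{Bias}=1-\mathbb E\rho_x,\qquad \mathrm{Var}=\operatorname{Var}(\rho_x).$$

We write $\sigma$ for the logistic function and $h_n=\sum_{i=1}^n1/i$, with $h_0=0$.

### 3.2 Overconfidence and WiSE-FT

The late checkpoint has logits of leading order $\beta z_u$, where $\beta\to\infty$. This regime is motivated by logistic regression on separable data, where gradient descent converges in direction while the norm diverges (Soudry et al., 2018). A *gap* is a difference $z_{u,a}-z_{u,a'}$ with $a<a'$. The *greedy trace* always follows the largest coordinate of $z_u$.

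We take the logits to be linear in the trained weights. WiSE-FT with coefficient $\delta\in[0,1)$, decoded at temperature $T>0$, then has logits

$$\big(\delta\cdot\text{early}+(1-\delta)\cdot\text{late}\big)/T .$$

Both $\delta$ and $T$ stay fixed in all limits.

## 4 The Harmonic Law of Pass@K

### 4.1 The Shape of the Bimodal Histogram

Fix $L$. Let the late logits be $\beta z_u+b_u$ and the early logits be $z^0_u$. We make no independence assumption on the array $D=(z,b,z^0,r)$.

We do assume *generic ties*. For each gap $g$, the law of $D$ must have the form $\int Q_{g,s}\,ds$, where $Q_{g,s}$ is a finite measure carried by $\{g=s\}$ and:

1. $Q_{g,s}\to Q_{g,0}$ weakly as $s\to0$;
2. $\sup_sQ_{g,s}[1+|b|^2+|z^0|^2]<\infty$;
3. $Q_{g,0}$-almost everywhere, no other gap vanishes.

For example, $(z,b,z^0)$ may be a finite Gaussian mixture. It suffices that, within each component, $r$ is constant, gaps have positive variance, and no two gaps are perfectly correlated.

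A tie at $u$ is *decisive* if greedy decoding reaches $u$, the tied tokens are the top two, and their greedy completions have different rewards. Call the better token $a_+$ and the worse token $a_-$. Define

$$\kappa=\sum_gQ_{g,0}[\text{decisive}],\qquad \Gamma(b)=\sum_gQ_{g,0}\big[(b_{u,a_+}-b_{u,a_-})\mathbf 1_{\text{decisive}}\big].$$

Thus $\kappa$ is the density of decisive ties, and $\Gamma(b)$ measures how well $b$ resolves them. Let $A$ be the accuracy of greedy decoding.

**Theorem 4.1 (Shape of the Histogram).** *For logits $\beta z+b$ with generic ties, and every Lipschitz $\psi$ with $\psi(0)=0$,*

$$\mathbb E\psi(\rho_x)=\Big(A+\frac{\Gamma(b)}\beta\Big)\psi(1)+\frac\kappa\beta\int_0^1\frac{\psi(p)-p\,\psi(1)}{p(1-p)}\,dp+o(1/\beta).$$

In particular, the histogram between the two peaks is $\frac\kappa\beta\frac{dp}{p(1-p)}$ to first order. It is symmetric about $1/2$, however accurate the model is.

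### 4.2 WiSE-FT vs. Temperature Scaling

**Corollary 4.2 (Harmonic Law).** *For fixed $K$, WiSE-FT at temperature $T$ satisfies*

$$\mathrm{Pass@}K=A+\frac1\beta\Big[\Gamma(b)+\underbrace{\frac{\delta}{1-\delta}\Gamma(z^0)}_{\text{tie-breaking}}+\underbrace{\frac{T}{1-\delta}\,\kappa\,h_{K-1}}_{\text{diversity}}\Big]+o(1/\beta).\tag{1}$$

*Consequently,*

$$\mathrm{Pass@}K=1-\mathrm{Bias}+h_{K-1}\big(\mathrm{Bias}(1-\mathrm{Bias})-\mathrm{Var}\big)+o(1/\beta).\tag{2}$$

For comparison, the upper bound $1-(\mathrm{Bias}^2+\mathrm{Var})^{K/2}$ of Dang et al. tends to $1-(1-A)^{K/2}$, while the true value tends to $A$.

Equation (1) shows what each checkpoint contributes. The diversity term does not involve $z^0$, so averaging with zero weights gives the same term. The early checkpoint enters through tie-breaking, which shifts Pass@K equally for every $K$. No fixed temperature produces such a shift in Pass@1.

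At $T=1$, WiSE-FT changes the variance by $\frac{\delta}{(1-\delta)\beta}[(1-2A)\Gamma(z^0)-\kappa]+o(1/\beta)$. For $\delta>0$ and large $\beta$, it therefore lowers both bias and variance whenever

$$\Gamma(z^0)>0\quad\text{and}\quad(1-2A)\Gamma(z^0)<\kappa .$$

As an example, take the binary model $x\mid y\sim\mathcal N(y\nu,I)$ of Dang et al., with late unit direction $\hat w$ and early weights $w_0$. Gaussian conditioning gives

$$\Gamma(z^0)=\kappa\,\big\langle w_0,\ \nu-\langle\hat w,\nu\rangle\hat w\big\rangle .$$

The early checkpoint helps at first order exactly when it correlates positively with the signal that the late direction misses.

## 5 The Tree of Reasoning Traces

A long trace meets several near-ties. We now consider a sequence of models with logits $\beta z_u$, where $L\to\infty$ and $L/\beta\to\alpha\in(0,\infty)$. The array $z$ may depend on $L$, so it absorbs any offset.

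### 5.1 Convergence to Critical Beta-Splitting

Sample $K$ traces in parallel. For $t\in[0,1]$, let $\Pi^L(t)$ be the partition of $\{1,\dots,K\}$ that groups samples with the same first $\lfloor tL\rfloor$ tokens.

The *critical beta-splitting process* $\Pi(t)$ starts from a single block. Each block of size $i+j$ splits into any specified pair of nonempty parts, of sizes $i$ and $j$, at rate

$$w(i,j)=\int_{\mathbb R}\sigma(y)^i\sigma(-y)^j\,dy=\frac{(i-1)!\,(j-1)!}{(i+j-1)!}.$$

A block of size $n$ thus splits at total rate $\sum_{i=1}^{n-1}\frac{n}{2i(n-i)}=h_{n-1}$. Write $N_K(t)$ for the number of blocks at time $t$.

Fix a constant $C_0$. A $C^1$ density $f$ on $\mathbb R^V$ is *regular* if $f(z)+|\nabla f(z)|\le C_0e^{-|z-m|/C_0}$ for some $m$. Its *tie density* is $\lim_{v\downarrow0}\mathbb P(M\le v)/v$, where $M$ is the difference between the two largest coordinates.

Let $(\mathcal G_\ell)$ be a filtration that contains the first $\ell$ tokens of each sample, and otherwise only information about $x$. We assume the following.

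- **(A1) Smoothness.** Given $\mathcal G_\ell$, the vector $z_u$ at the current prefix of sample $j$ has a regular density, with tie density $\theta^j_\ell$. Any two gaps at distinct current prefixes have conditional joint density at most $C_0$.
- **(A2) Averaging.** For some constant $\theta$, we have $L^{-1}\sum_{\ell<tL}\theta^j_\ell\to\theta t$ in probability, for all $j$ and $t$.

**Theorem 5.1 (Universal Tree).** *Let $\lambda=\alpha\theta$. Under (A1) and (A2), the finite-dimensional distributions of $(\Pi^L(t))_{t\le1}$ converge to those of $(\Pi(\lambda t))_{t\le1}$. In particular, all $K$ traces coincide with probability tending to $e^{-\lambda h_{K-1}}$.*

Taking $K=2$ shows that $\lambda$ can be measured from pairs of samples, without a verifier.

### 5.2 A Recurrent Model

Let each prefix have a hidden state in $\mathbb R^d$:

$$S_\varnothing=m_\varnothing+\xi_\varnothing,\qquad S_{ua}=\Phi(S_u,a)+\xi_{ua}.$$

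Here $\Phi$ is any measurable map into a fixed bounded set $\mathcal M$, and $m_\varnothing\in\mathcal M$. The $\xi_u$ are independent standard Gaussian vectors. They belong to the problem and are shared by all samples.

The logits are $W_LS_u$, where $W_L/\beta\to\widehat W$ and the rows of $\widehat W$ are affinely independent. Lemma B.2 verifies (A1) and (A2), with a constant $\theta>0$ that depends only on $\Phi$ and $\widehat W$.

WiSE-FT with early weights of norm $o(\beta)$ preserves $\widehat W$ and replaces $\beta$ by $(1-\delta)\beta/T$. Its entire effect on the limiting tree is therefore

$$\lambda\ \longmapsto\ \frac{T}{1-\delta}\,\lambda.\tag{3}$$

## 6 Test-Time Scaling near Collapse

We add rewards to the recurrent model. Each nonempty prefix is a *dead end* with probability $\mu/L$, independently of the states and of other prefixes. A trace through a dead end is wrong. Given the states and dead ends, the remaining traces are wrong independently, with probabilities in a fixed interval $[q_-,q_+]\subset(0,1)$. These probabilities may depend on the states in any way.

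**Theorem 6.1 (Scaling Laws).** *Let $K=K_L\to\infty$ with $\log K=o(L)$. Then*

$$1-\mathrm{Pass@}K=\begin{cases}K^{-\lambda+o(1)},&\mu=0,\\[4pt] (1+o(1))\,\dfrac{\mu}{\lambda\log K},&\mu>0.\end{cases}$$

Neither rate involves $q_-$ or $q_+$. Without dead ends, the scaling exponent is $\lambda=-\lim\log\mathbb P(\text{two traces coincide})$, regardless of Pass@1. By (3), WiSE-FT with $\delta=1/2$ doubles this exponent. With dead ends, it asymptotically halves the failure probability.

Accuracy appears at the next order. Take $\mu=0$ and $q_-=q_+=q$, so that $\mathrm{Pass@}1=1-q$. For fixed $K$, Theorem 5.1 gives $1-\mathrm{Pass@}K\to\mathbb E\,q^{N_K(\lambda)}$.

**Theorem 6.2 (Logarithmic Correction).** *Let $q\in(0,1)$ and $\lambda>0$. Let $F$ be the continuous positive solution of*

$$\log F(s)=\log q-s+\int_0^sF(v)\log(s/v)\,dv,\tag{4}$$

*and put $c(q)=\int_0^\infty F(s)\,ds$. Then $q\le c(q)\le q/(1-q)$, and for some $C(q,\lambda)\in(0,\infty)$,*

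$$\mathbb E\,q^{N_K(\lambda)}\sim C(q,\lambda)\,K^{-\lambda}(\log K)^{c(q)}\qquad(K\to\infty).$$

This also describes the failures. Fix $q'\in(q,1)$. In the limiting tree,

$$\mathbb P\big(N_K(\lambda)\ge j\mid\text{all wrong}\big)\le\Big(\frac q{q'}\Big)^j\frac{\mathbb E\,(q')^{N_K(\lambda)}}{\mathbb E\,q^{N_K(\lambda)}}\le\Big(\frac q{q'}\Big)^j(\log K)^{O(1)}.$$

So a failed batch of $K$ samples contains only $O(\log\log K)$ distinct traces, with high probability.

## 7 Discussion

Near collapse, the frequency of near-ties determines the remaining diversity. WiSE-FT and temperature scaling act on it in the same way. WiSE-FT can also use the early checkpoint to decide those ties, which is how it can lower bias and variance together.

The harmonic law makes predictions with no free parameters. When $\kappa>0$,

$$\frac{\mathrm{Pass@}8-\mathrm{Pass@}4}{\mathrm{Pass@}4-\mathrm{Pass@}2}\longrightarrow\frac{h_7-h_3}{h_3-h_1}\approx0.91 .$$

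For naive sampling from their last checkpoint, Dang et al. report Pass@2, Pass@4 and Pass@8 of $0.547$, $0.648$ and $0.737$, which give $0.88$. This is only a consistency check, since their temperatures were tuned.

Our results are asymptotic, and we have run no experiments. The conclusions about WiSE-FT assume that logits are linear in the trained weights. The scaling laws use the reward model of §6. The loss of Pass@1 seen at high temperature is of smaller order than $1/\beta$ in (1), and it can matter far from collapse. Whether trained transformers satisfy (A1) and (A2) to a useful approximation remains an empirical question.

## References

- D. Aldous (1996). Probability distributions on cladograms. In *Random Discrete Structures*.
- D. Aldous and S. Janson (2023, 2024). The critical beta-splitting random tree II and III. arXiv:2303.02529, arXiv:2412.09655.
- D. Aldous and B. Pittel (2023). The critical beta-splitting random tree: Heights and related results. arXiv:2302.05066.
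- P. Anderson, B. Halperin and C. Varma (1972). Anomalous low-temperature thermal properties of glasses and spin glasses. *Philosophical Magazine*.
- E. Bigelow et al. (2024). Forking paths in neural text generation. Preprint.
- B. Brown et al. (2024). Large language monkeys. arXiv:2407.21787.
- K. Cobbe et al. (2021). Training verifiers to solve math word problems. arXiv:2110.14168.
- X. Dang, C. Baek, K. Wen, Z. Kolter and A. Raghunathan (2025). Weight ensembling improves reasoning in language models. arXiv:2504.10478.
- J. B. S. Haldane (1932). A note on inverse probability. *Proc. Cambridge Philos. Soc.*
- N. Levi (2024). A simple model of inference scaling laws. arXiv:2410.16377.
- N. Levi (2026). Learning shrinks the hard tail. arXiv:2601.03764.
- H. Ma (2026). Extremal separation times and clade-count dynamics in fragmentation trees. arXiv:2609.14325.
- R. Schaeffer et al. (2025). How do large language monkeys get their power (laws)? arXiv:2502.17578.
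- D. Soudry et al. (2018). The implicit bias of gradient descent on separable data. *JMLR*.
- M. Wortsman et al. (2022). Robust fine-tuning of zero-shot models. *CVPR*.
- N. Xiong and A. Singh (2026). Should SFT prefer the familiar? arXiv:2612.41608.
- Chen Yang (2026). When Pass@k crossovers are real, and why. arXiv:2609.22547.
- Chenghao Yang and A. Holtzman (2025). How alignment shrinks the generative horizon. arXiv:2506.17871.

## A Expected Pass@K at Fixed Length

**Proof of Theorem 4.1.** Let $\rho_\infty\in\{0,1\}$ be the reward of the greedy trace, so that $\mathbb E\psi(\rho_\infty)=A\psi(1)$. Put $R_\beta=\psi(\rho_x)-\psi(\rho_\infty)$. Let $E_g$ be the event that $g$ is the smallest gap in absolute value, with equalities resolved in a fixed order. Then

$$\beta\,\mathbb ER_\beta=\sum_g\int_{\mathbb R}Q_{g,y/\beta}[\mathbf 1_{E_g}R_\beta]\,dy .$$

On $E_g\cap\{g=y/\beta\}$, a sample leaves the greedy trace with probability at most $\min(1,LVe^{2|b|-|y|})$. Split according to whether $|b|>|y|/4$ and use condition 2. This bounds the integrand by $C/(1+y^2)$, uniformly in $\beta$.

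Fix $y\ne0$. Suppose that $D_\beta\to D$, that $g(D_\beta)=y/\beta$, and that $g$ is the only gap vanishing at $D$. Then $E_g$ eventually holds, and every other comparison between tokens becomes deterministic. If the tie is not decisive, $R_\beta\to0$. If it is decisive, orient $y$ toward $a_+$ and put $\Delta=b_{u,a_+}-b_{u,a_-}$. Then

$$R_\beta\to\psi(\sigma(y+\Delta))-\psi(1)\mathbf 1_{y>0}.$$

Conditions 1 and 3 and the extended continuous mapping theorem give convergence of the $Q$-integrals. Dominated convergence and Fubini's theorem then let us integrate the limit over $y$ first. We have

$$\int\big[\sigma(y+\Delta)-\mathbf 1_{y>0}\big]dy=\Delta,$$

$$\int\big[\psi(\sigma(y+\Delta))-\psi(1)\sigma(y+\Delta)\big]dy=\int_0^1\frac{\psi(p)-p\psi(1)}{p(1-p)}\,dp .$$

Integrating over decisive ties and summing over $g$ proves the theorem. ∎

**Proof of Corollary 4.2.** Apply the theorem with scale $(1-\delta)\beta/T$, offset $(\delta z^0+(1-\delta)b)/T$, and $\psi(p)=1-(1-p)^K$. The integral equals $\int_0^1(1-(1-p)^{K-1})\,dp/p=h_{K-1}$. Since $\Gamma$ is linear, this gives (1). Equation (2) follows from the identity

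$$\mathrm{Pass@}2-\mathrm{Pass@}1=\mathbb E\rho_x(1-\rho_x)=\mathrm{Bias}(1-\mathrm{Bias})-\mathrm{Var}.\qquad∎$$

## B The Tree Limit

### B.1 Proof of Theorem 5.1

Write $\Pi_\ell$ for the partition after $\ell$ tokens. Let $\mathcal Q$ be the generator of $\Pi$, and let $\mathcal Q_B$ be the part of it that splits block $B$.

Condition on $\mathcal G_\ell$. By Lemma B.1, a block $B$ makes a specified binary split with probability $\theta_\ell^{\min B}w(i,j)/\beta+O(\beta^{-2})$. It splits into three or more parts with probability $O(\beta^{-2})$.

Given the logits, a block splits with probability at most $C\sum_ge^{-\beta|g|}$, where the sum is over gaps at its prefix. By the joint density bound in (A1), two blocks split together with probability $O(\beta^{-2})$. Hence, for any function $H$ on partitions,

$$\mathbb E[H(\Pi_{\ell+1})-H(\Pi_\ell)\mid\mathcal G_\ell]=\frac1\beta\sum_{B\in\Pi_\ell}\theta_\ell^{\min B}\,\mathcal Q_BH(\Pi_\ell)+O(\beta^{-2}).$$

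Sum over an interval of values of $\ell$. The error terms total $O(L/\beta^2)=o(1)$. By monotonicity, the convergence in (A2) is uniform in $t$. The partition changes at most $K-1$ times, so the coefficient of each $\theta^j_\ell/\beta$ is bounded and piecewise constant with at most $K$ pieces. Replacing every $\theta_\ell^j$ by $\theta$ therefore changes the sum by $o(1)$ in probability, uniformly over intervals. Tie densities are bounded, so this also holds in $L^1$.

Fix $s$ and an event $E\in\mathcal G_{\lfloor sL\rfloor}$. The row vector $v(t)=(\mathbb P(E,\Pi^L(t)=\pi))_\pi$ satisfies

$$v(t)=v(s)+\lambda\int_s^tv(\tau)\mathcal Q\,d\tau+o(1),$$

uniformly in $t\ge s$ and $E$. Gronwall's inequality gives $v(t)=v(s)e^{\lambda(t-s)\mathcal Q}+o(1)$. Iterating over finitely many times proves the theorem. ∎

### B.2 Technical Lemmas

**Lemma B.1 (One Token).** *Let $z$ have a regular density and let $p=\operatorname{softmax}(\beta z)$. The tie density $\vartheta$ exists and is bounded. For $v\ge0$ and $i,j\ge1$,*

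$$\mathbb P(M\le v)=\vartheta v+O(v^2),\qquad \sum_{a\ne a'}\mathbb E\,p_a^ip_{a'}^j=\frac{\vartheta\,w(i,j)}\beta+O(\beta^{-2}).$$

*For three distinct tokens, $\mathbb E\,p_ap_{a'}p_{a''}=O(\beta^{-2})$. The constants depend only on $C_0,V,i,j$.*

*Proof.* Regularity bounds the joint density of any two linearly independent gaps. The last claim follows from

$$p_ap_{a'}p_{a''}\le e^{-\beta(|z_a-z_{a'}|+|z_a-z_{a''}|)/2}.$$

Fix $a\ne a'$ and put $g=z_a-z_{a'}$. Let $E$ be the event that $z_a>z_c$ for all $c\notin\{a,a'\}$. The density of $g$ on $E$ is

$$\varphi_{aa'}(v)=\int f(z)\big|_{z_{a'}=z_a-v}\,\mathbf 1_E\prod_{c\ne a'}dz_c .$$

It is bounded and Lipschitz, because $E$ does not involve $z_{a'}$. Up to a null set, $\{M\le v\}$ is the union over $(a,a')$ of the events $E\cap\{0<g\le v\}$. Their pairwise overlaps have probability $O(v^2)$. This proves the first claim, with $\vartheta=\sum_{a\ne a'}\varphi_{aa'}(0)$.

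Next, write $p_a^ip_{a'}^j=\sigma(\beta g)^i\sigma(-\beta g)^j(p_a+p_{a'})^{i+j}$. Let $\gamma=\min_{c\notin\{a,a'\}}|z_a-z_c|$, which is infinite if $V=2$. On $E$ we have $1-p_a-p_{a'}\le Ve^{-\beta\gamma}$. Off $E$ we have $p_a\le e^{-\beta\gamma}$. Since $\sigma(\beta g)\sigma(-\beta g)\le e^{-\beta|g|}$, in both cases

$$\big|p_a^ip_{a'}^j-\sigma(\beta g)^i\sigma(-\beta g)^j\mathbf 1_E\big|\le Ce^{-\beta(|g|+\gamma)/2}.$$

The right side has expectation $O(\beta^{-2})$. Finally, the Lipschitz bound gives

$$\int\sigma(\beta v)^i\sigma(-\beta v)^j\varphi_{aa'}(v)\,dv=\frac{\varphi_{aa'}(0)\,w(i,j)}\beta+O(\beta^{-2}).\qquad∎$$

**Lemma B.2 (The Recurrent Model Mixes).** *The recurrent model satisfies (A1) and (A2) for any sequence of root means in $\mathcal M$, with $\theta=\theta(\Phi,\widehat W)>0$. Along a sampled or greedy trace, let $m_\ell$ be the conditional mean of the state at depth $\ell$. The tie density there is a function $\vartheta_L(m_\ell)$. For some $\zeta<1$, uniformly in $\ell$ and $m_0\in\mathcal M$,*

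$$|\mathbb E\,\vartheta_L(m_\ell)-\theta|\le C\zeta^\ell+o(1)\qquad(L\to\infty).\tag{5}$$

*Proof.* Let $\mathcal G_\ell$ contain the sampled tokens so far and all states of depth less than $\ell$. States at distinct current prefixes are then conditionally independent Gaussians. Add to each $z_u=W_LS_u/\beta$ an independent standard Gaussian multiple of the all-ones vector. This changes no sampling probability. By affine independence, it makes the covariance uniformly nondegenerate for large $L$. This proves (A1). It also shows that $\vartheta_L$ converges uniformly on $\mathcal M$ to a positive function $\vartheta_\infty$.

The sequence $(m_\ell)$ is a Markov chain. The laws $\mathcal N(m,I)$, for $m\in\mathcal M$, share a common component of positive mass. Hence the chain satisfies Doeblin's condition and mixes geometrically, uniformly in $L$.

The chosen token equals $\arg\max\widehat WS$ with probability tending to 1, uniformly in $m$. So the transition kernels converge uniformly in total variation to the greedy kernel for $\widehat W$. By the uniform Doeblin condition, the stationary laws converge too. Let $\theta$ be the mean of $\vartheta_\infty$ under their limit. This gives (5), and geometric decay of covariances gives (A2). ∎

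**Lemma B.3 (Many Blocks).** *For $n\ge2$, $N_n(t)$ stochastically dominates $\min(n/2,P)$, where $P$ is Poisson with mean $t(h_{n-1}-1)$.*

*Proof.* Harmonic numbers are subadditive. With $k\le n/2$ blocks, the total splitting rate is therefore $\sum_Bh_{|B|-1}\ge h_{n-k}\ge h_{n-1}-1$. ∎

## C Scaling Laws

### C.1 Proof of Theorem 6.1

Put $y=(\log K)/\beta$. Then $y\to0$ and $\theta yL\sim\lambda\log K$. Fix $\varepsilon\in(0,1)$.

Let $M_\ell$ be the top-two margin of $z$ at depth $\ell$ on the greedy trace, and put $Y_\ell=Ve^{-\beta M_\ell}$. The greedy token has probability at least $1/(1+Y_\ell)\ge e^{-Y_\ell}$. Let $\tau$ be the depth of the first dead end on the greedy trace, or $\infty$ if there is none. It is independent of the states, and $\mathbb P(\tau=n)=\frac\mu L(1-\frac\mu L)^{n-1}$ for $1\le n\le L$.

**Lower bound.** Let $X_\ell=\min(1,KY_\ell)$. By Lemma B.1, its mean given the earlier states is

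$$\int_0^1\mathbb P\Big(M_\ell<\frac{\log(KV/v)}\beta\ \Big|\ m_\ell\Big)dv=y\big(\vartheta_L(m_\ell)+o(1)\big).$$

By Lemma C.1, all $K$ samples follow the greedy trace for $n$ steps with probability at least

$$\mathbb E\prod_{\ell<n}(1-X_\ell)\ge(1-\varepsilon)e^{-(1+\varepsilon)\theta yn}.$$

If $\mu=0$, take $n=L$ and multiply by $q_-$. The failure probability is at least $K^{-(1+\varepsilon)\lambda+o(1)}$.

If $\mu>0$, sum against $\mathbb P(\tau=n)$. Since $y\to0$ and $yL\to\infty$, the failure probability is at least

$$\Big(\frac{1-\varepsilon}{1+\varepsilon}-o(1)\Big)\frac\mu{\lambda\log K}.$$

**Upper bound.** Let $N^\circ$ count the distinct sampled traces that avoid dead ends. The failure probability is at most $\mathbb E\,q_+^{N^\circ}$. Call a depth $\ell<\lfloor(1-\varepsilon)L\rfloor$ a *fork* if $M_\ell\le(1-\varepsilon)y$.

Put $Z=\sum_{\ell<L}Y_\ell$. Each $Y_\ell$ is at most $V$ and has conditional mean $O(1/\beta)$. Thus $\mathbb Ee^{jZ}\le(1+C_j/\beta)^L=O(1)$ for every fixed $j>0$. Markov's inequality gives $\mathbb P(Z>\frac\varepsilon2\log K)=O(K^{-2\lambda})$.

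When $Z\le\frac\varepsilon2\log K$, a sample enters the runner-up branch at any given fork $\ell$ with probability at least

$$e^{-Z}e^{-\beta M_\ell}\ge K^{-1+\varepsilon/2}.$$

Take $k$ from Lemma C.2. By a Chernoff bound, that branch receives fewer than $k$ samples with probability at most $\exp(-K^{\varepsilon/2}/8)$, for large $K$. The expected number of forks is $O(\log K)$. So, outside an event of probability $O(K^{-2\lambda})$, the runner-up branch at every fork receives at least $k$ samples.

Now condition on the states and dead ends along the greedy trace, and on the branch by which each sample leaves it. The runner-up subtrees are then independent recurrent models. Let $J$ count the forks at depths less than $\tau$. Lemma C.2 gives

$$\mathbb E\,q_+^{N^\circ}\le\mathbb E\,\varepsilon^J+O(K^{-2\lambda}).$$

Apply Lemma C.1 with $X_\ell=(1-\varepsilon)\mathbf 1\{M_\ell\le(1-\varepsilon)y\}$ and $c=(1-\varepsilon)^2$. This yields

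$$\mathbb E[\varepsilon^J\mid\tau]\le(1+\varepsilon)\exp\big(-(1-\varepsilon)^3\theta y\min(\tau,\lfloor(1-\varepsilon)L\rfloor)\big).$$

Summing over $\tau$, the failure probability is at most

$$\frac{(1+\varepsilon)\,\mu}{(1-\varepsilon)^3\,\theta yL}+K^{-(1-\varepsilon)^4\lambda+o(1)} .$$

Letting $\varepsilon\to0$ in both bounds proves both cases. ∎

### C.2 Technical Lemmas

**Lemma C.1 (Products along the Greedy Trace).** *Let $0<y=y_L\to0$ and $c>0$. Let $X_\ell\in[0,1]$ be a function of the greedy state at depth $\ell$. Suppose its mean given the earlier states is $y(c\,\vartheta_L(m_\ell)+o(1))$, uniformly. For each $\varepsilon\in(0,1)$, all large $L$ and all $n\le L$,*

$$(1-\varepsilon)e^{-(1+\varepsilon)c\theta yn}\le\mathbb E\prod_{\ell<n}(1-X_\ell)\le(1+\varepsilon)e^{-(1-\varepsilon)c\theta yn}.$$

*Proof.* Consider a run of $R$ consecutive steps and condition on the past. Each product $X_\ell X_{\ell'}$ with $\ell\ne\ell'$ has mean $O(y^2)$. By the Bonferroni inequalities and (5), the product over the run has conditional mean

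$$1-yR\big(c\theta+O(1/R)+o(1)\big)+O(R^2y^2).$$

Choose $R$ large and then $L$ large, and multiply these estimates over consecutive runs. A final incomplete run contributes a factor $1-O(Ry)$. ∎

**Lemma C.2 (A Well-Sampled Branch Succeeds).** *For each $\varepsilon\in(0,1)$ there is a $k$ with the following property for large $L$. In a subtree of depth between $\varepsilon L$ and $L$, with any root mean in $\mathcal M$ and no dead end above its root, $k$ or more samples give $\mathbb E\,q_+^{N^\circ}\le\varepsilon$.*

*Proof.* Choose $j$ with $(1-e^{-\mu}(1-q_+))^j<\varepsilon/4$. Choose $t\in(0,\varepsilon)$ with $j\mu t<\varepsilon/4$. By Lemma B.3, choose $k$ with $\mathbb P(N_k(\lambda t)<j)<\varepsilon/4$.

By Theorem 5.1 and Lemma B.2, some $j$ samples have distinct prefixes after $\lfloor tL\rfloor$ steps, except with probability $\varepsilon/4+o(1)$. This is uniform in the root mean. Select such samples without looking at the dead ends. They all avoid dead ends up to that depth, except with probability $j\mu t+o(1)$. Their remaining paths are disjoint, so they survive independently, each with probability at least $e^{-\mu}-o(1)$. Hence $\mathbb E\,q_+^{N^\circ}\le3\varepsilon/4+o(1)$. Further samples can only increase $N^\circ$. ∎

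## D The Logarithmic Correction

### D.1 Notation and Setup

Write $f_n(t)=\mathbb E\,q^{N_n(t)}$ and $x_n=h_{n-1}$. We have $x_n\ge\log n$, and $x_n\le1+\log(n-1)$ for $n\ge2$. Throughout, $n\ge2$, $t\le\lambda$ and $s=tx_n$. Constants depend only on $q$ and $\lambda$.

For $t>0$, Theorem 5.1 expresses $f_n(t)$ as a limit of $\mathbb E(1-\rho_x)^n$, using a recurrent model with $\alpha\theta=t$, $\mu=0$ and $q_\pm=q$. So $(f_n(t))_n$ is the moment sequence of a variable in $[0,1]$. It is therefore nonincreasing and log-convex, and $f_if_{n-i}\le f_n$.

Also $f_1=q$, and $f_n\ge qe^{-s}$ because no split occurs with probability $e^{-s}$. Log-convexity between the indices $1$ and $n$ gives

$$1\le f_{n-i}/f_n\le(q/f_n)^{i/(n-1)}\le e^{si/(n-1)}\qquad(1\le i<n).\tag{6}$$

Since $\frac n{2i(n-i)}=\frac12(\frac1i+\frac1{n-i})$, the backward equation reads $f_n'=-x_nf_n+\sum_{i<n}f_if_{n-i}/i$, with $f_n(0)=q$. Equivalently,

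$$(\log f_n)'=-x_n+U_n+E_n,\qquad U_n=\sum_{i<n}\frac{f_i}i,\qquad E_n=\sum_{i<n}\frac{f_i}i\Big(\frac{f_{n-i}}{f_n}-1\Big)\ge0.\tag{7}$$

### D.2 Proof of Theorem 6.2

**Step 1: an upper bound.** Lemma B.3 gives

$$f_n\le e^{-(1-q)t(x_n-1)}+q^{n/2}\le Ce^{-(1-q)s}.$$

Thus $U_n\le C\sum_ii^{-1-(1-q)t}\le C/t$. Also $U_n\le x_n$, so $\int_0^tU_n\le C\log(1+s)$.

Put $m=(n-1)/(1+s)$. For $i\le m$, (6) gives $f_{n-i}/f_n-1\le2si/(n-1)$. These terms contribute at most 2 to $E_n$. Each term with $i>m$ is at most $1/i$, because $f_if_{n-i}\le f_n$. Hence $E_n\le3+\log(1+s)$. Integrating (7) gives

$$f_n(t)\le C(1+s)^Ce^{-s}\le C'e^{-3s/4}.\tag{8}$$

**Step 2: the error term is negligible.** Let $\bar f=\frac1{n-1}\sum_{i<n}f_i$. Splitting this sum at $\sqrt n$ and using (8),

$$\bar f\le2n^{-1/2}+Ce^{-3s/8}\le C\big(e^{-s/(2\lambda)}+e^{-3s/8}\big).$$

We bound $E_n$ in three ranges, using $1/i\le(1+s)/(n-1)$ in the last two.

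- The terms with $i\le m$ contribute at most $2s\bar f$.
- If $i>m$ and $n-i\le m$, then $f_i/f_n\le3$ by (6). These terms contribute at most $3(1+s)\bar f$.
- If $i$ and $n-i$ both exceed $m$, then $x_i,x_{n-i}\ge x_n-1-\log(1+s)$. By (8) and $f_n\ge qe^{-s}$, these terms contribute at most $C(1+s)^Ce^{-s/2}$.

So $E_n\le Ce^{-\gamma s}$ for some $\gamma>0$. Integrating (7) again,

$$\log f_n(t)=\log q-tx_n+\sum_{i<n}\frac1i\int_0^tf_i(\tau)\,d\tau+O\big(\min(t,1/x_n)\big).\tag{9}$$

**Step 3: the limiting profile.** Replace $F$ by $\min(F,1)$ inside the integral in (4). The resulting Volterra equation for $\log F$ has a Lipschitz nonlinearity, so Picard iteration gives a unique global solution. That solution satisfies

$$(\log F)'(s)=-1+\frac1s\int_0^s\min(F(v),1)\,dv\le0 .$$

Hence $F\le q$ and the truncation is inactive. It follows that $qe^{-s}\le F(s)\le qe^{-(1-q)s}$ and $|F'|\le1$. This proves the stated bounds on $c(q)$.

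A change of variables turns (4) into

$$\log F(tx)=\log q-tx+\int_0^x\!\!\int_0^tF(\tau\xi)\,d\tau\,d\xi .$$

Take $x=x_n$ and replace the outer integral by its left Riemann sum at $x_1,\dots,x_{n-1}$. The spacings are $x_{i+1}-x_i=1/i$, so the error is at most $t^2\sum_ii^{-2}$.

Let $d_n(t)=|\log f_n(t)-\log F(tx_n)|$, so that $d_1=0$. Both functions are at most 1, so $|f_n(t)-F(tx_n)|\le d_n(t)$. Comparing with (9),

$$d_n(t)\le Ct+\sum_{i<n}\frac1i\int_0^td_i(\tau)\,d\tau .$$

Since $t\sum_{i<n}e^{tx_i}/i\le e^{tx_n}-1$, induction on $n$ gives $d_n(t)\le Cte^{tx_n}$. That is,

$$|f_n(s/x_n)-F(s)|\le Cse^s/x_n\qquad(0\le s\le\lambda x_n).\tag{10}$$

**Step 4: summation.** By (8) and (10), $F(s)\le Ce^{-3s/4}$. Use (10) for $s\le\frac12\log x_n$, and the two exponential tail bounds beyond that point. This gives

$$x_n\int_0^\lambda f_n(t)\,dt=\int_0^{\lambda x_n}f_n(s/x_n)\,ds=c(q)+O(x_n^{-1/4}).$$

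Insert this into (9) at $t=\lambda$. The series $\sum_{i\ge2}i^{-1}x_i^{-5/4}$ converges, and $1/(ix_i)=\log(x_{i+1}/x_i)+O(i^{-2})$ for $i\ge2$. Therefore

$$\log f_n(\lambda)+\lambda x_n-c(q)\log x_n$$

converges to a finite limit. Since $x_n-\log n$ also converges, the theorem follows. ∎
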